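# On the Limits of Acceleration in Overparameterized Problems: What the Compositional Structure of Linear Networks Can Precondition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imbalanced initialization can make the gradient flow of a linear neural network arbitrarily fast. We determine how much of this speed-up remains when progress is counted in gradient steps. For real analytic costs on $n\times n$ matrices with an invertible, nondegenerate minimizer, we find the exact optimal rate of gradient descent at each depth, over all widths, constant step sizes and positive-measure sets of initializations. A strongly convex quadratic built from one $2\times2$ determinant cannot be accelerated at any depth, and we characterize all costs with this property. For other costs, depth matters up to about $n^2$ layers. Below this threshold, one more layer can reduce the effective condition number from arbitrarily large to one. Above it, all further layers gain only a factor independent of the cost. Finally, for Gaussian matrix sensing in high dimension, no network improves the condition number by a nonvanishing fraction, even if its initialization is tailored to the measurements.

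## 1. Introduction

Neural networks are trained with redundant parameters, and it is natural to ask whether this redundancy makes optimization faster. Linear networks give the question a precise form: the variable of a cost is replaced by a product of matrices, so that only the training dynamics change.

Arora et al. (2018) observed that this substitution acts as a preconditioner and can speed up training. Min et al. (2023) bounded the rate of gradient flow from below in terms of the imbalance between layers, and Al Mamun et al. (2027) proved their bound sharp for imbalances with one sign change. De Oliveira, Jatkar and Sontag (2025) then showed that, for proper real analytic *scalar* costs and one hidden layer, increasing the imbalance accelerates the flow without limit. They attribute this effect to the compositional structure rather than to the cost.

A faster flow may require smaller steps, and less is known for gradient descent. Du and Hu (2019) and Xu et al. (2025) give guarantees that approach those of the unfactored problem. Fang et al. (2026) compute the largest usable step size for regression. Shamir (2019) proves slow convergence for width-one networks with standard initializations. These results leave open what the best possible network can achieve.

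Here we settle that question for the asymptotic rate of gradient descent. The answer shows that, for matrix costs, acceleration depends on the cost and can be entirely absent. The reason is that the derivative of the product with respect to any one weight has rank at most one. Every preconditioner generated by a network is therefore *separable*, in the sense of quantum information theory. We prove that this is the only obstruction at large depth, and we find the additional obstruction at each finite depth.

Section 2 gives the optimal rate. Section 3 describes the costs that cannot be accelerated and locates the depth at which acceleration saturates. Section 4 treats random costs and more general methods, and Section 5 concludes. The main ideas accompany the statements, and complete proofs are in the Appendix.

## 2. Overparameterization and preconditioning

Let $n\ge2$ and $d=n^2$, and give $\mathbb R^{n\times n}$ the Frobenius inner product. Let $f:\mathbb R^{n\times n}\to\mathbb R$ be real analytic, with a minimizer $W^*$ whose Hessian $H=\nabla^2f(W^*)$ is positive definite. As in de Oliveira, Jatkar and Sontag (2025), we assume that $W^*$ is invertible. Write $\kappa(H)$ for the condition number of $H$. Gradient descent on $f$ itself has the classical optimal local rate $(\kappa(H)-1)/(\kappa(H)+1)$.

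A network of depth $N\ge2$ and width $k\ge n$ is a tuple $\theta=(W_1,\dots,W_N)$ with $W_1\in\mathbb R^{k\times n}$, $W_N\in\mathbb R^{n\times k}$ and all other layers in $\mathbb R^{k\times k}$. Put $\mathbf W(\theta)=W_N\cdots W_1$ and $g=f\circ\mathbf W$. Gradient descent is the iteration
$$\theta_{t+1}=\theta_t-\eta\nabla g(\theta_t).\tag{1}$$
For $0<\rho<1$, we say that $\theta_0$ *has rate $\rho$* if $\theta_t$ converges and $\|\mathbf W(\theta_t)-W^*\|=O(\rho^t)$.

Let $A_i=W_N\cdots W_{i+1}$ and $B_i=W_{i-1}\cdots W_1$, with $A_N=B_1=I$. The derivative of $\mathbf W$ is $J[V_1,\dots,V_N]=\sum_iA_iV_iB_i$. For symmetric $P,Q$, let $P\otimes Q$ denote the operator $X\mapsto PXQ$. Along the gradient flow of $g$, the product obeys the well-known equation
$$\dot{\mathbf W}=-K(\theta)\nabla f(\mathbf W),\qquad K(\theta)=JJ^\top=\sum_{i=1}^N(A_iA_i^\top)\otimes(B_i^\top B_i).\tag{2}$$

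At a factorization of $W^*$, the nonzero eigenvalues of $\nabla^2g=J^\top HJ$ are those of $KH$. In the scalar case $K$ is a number. Increasing the imbalance increases this number and shrinks the stable step size by the same factor. For matrices, the imbalance can also change the shape of $K$, and the following definition measures the possible benefit.

**Definition 1.** Let
$$\mathcal K_N=\Big\{P_1\otimes I+\sum_{i=2}^{N-1}P_i\otimes Q_i+I\otimes Q_N\ :\ P_i,Q_i\succeq0\Big\},\qquad \mathcal K_\infty=\bigcup_{N\ge2}\mathcal K_N .$$
For $2\le N\le\infty$, the *effective condition number* and its associated rate are
$$\kappa_N(H)=\inf\{\kappa\ :\ H^{-1}\preceq K\preceq\kappa H^{-1}\text{ for some }K\in\mathcal K_N\},\qquad \rho_N=\frac{\kappa_N(H)-1}{\kappa_N(H)+1}.$$

These cones increase with $N$ and contain the identity, so $\kappa(H)\ge\kappa_2(H)\ge\dots\ge\kappa_\infty(H)\ge1$. For a unit matrix $Z$, let $\Pi_Z$ be the orthogonal projection onto its span. Then $\mathcal K_\infty$ is the convex cone generated by the $\Pi_Z$ with $Z$ of rank one, which is the cone of real separable operators. It is closed, since its trace-one slice is the convex hull of a compact set.

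**Theorem 2.** *Fix $N\ge2$.*

*(a) For every $k\ge n$, $\eta>0$ and $0<\rho<\rho_N$, the initializations with rate $\rho$ form a set of measure zero. If each weight has its own constant positive step size, the same holds for $0<\rho<\rho_\infty$.*

*(b) For every $k\ge2n$ and $\rho_N<\rho<1$, there are a step size $\eta$ and a nonempty open set of initializations with rate $\rho$. If $f$ is quadratic, they can be chosen so that this set contains a factorization of any prescribed matrix $W_0$.*

For (a), we show that orbits that converge too quickly eventually enter one of countably many Lipschitz graphs of positive codimension. This follows the pattern of saddle-avoidance arguments (Lee et al., 2016), although here the limit is a minimizer. For (b), we realize the desired preconditioner by a network with zero product. We then enlarge its layers while fixing the product at $W_0$, using the lazy scaling of Chizat et al. (2019). This initialization depends on $H$, and part (a) applies however much is known about $f$.

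## 3. Analysis of the optimal rate

### 3.1 Costs that cannot be accelerated

Call a symmetric operator $S$ on $\mathbb R^{n\times n}$ a *witness* if $S\ne0$ and $\langle Z,SZ\rangle\ge0$ for every rank-one matrix $Z$. Write $\operatorname{tr}_+$ and $\operatorname{tr}_-$ for the sums of the absolute values of the positive and negative eigenvalues.

**Theorem 3.** *For every $H\succ0$,*
$$\kappa_\infty(H)=\max\left\{1,\ \max_{S\text{ witness}}\frac{\operatorname{tr}_-(H^{-1/2}SH^{-1/2})}{\operatorname{tr}_+(H^{-1/2}SH^{-1/2})}\right\}.\tag{3}$$
*Suppose $\kappa(H)>1$. Then $\kappa_\infty(H)=\kappa(H)$ if and only if some nonzero linear combination of the $2\times2$ minors of $X$ equals $\langle X,(S_+-S_-)X\rangle$, where $S_+,S_-\succeq0$ have their ranges in the top and bottom eigenspaces of $H$, respectively.*

The proof uses convex separation, as do the theory of entanglement witnesses (Horodecki et al., 1996) and the theory of optimal scaling begun by Forsythe and Straus (1955). A single minor gives an explicit example. The corresponding witness appears in the study of real entanglement by Caves et al. (2001).

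**Corollary 4.** *Let $0<\gamma<1$, write $E=W-W^*$, and set*
$$f(W)=\tfrac12\|E\|^2+\gamma\,(E_{11}E_{22}-E_{12}E_{21}).\tag{4}$$
*Gradient descent on $f$ with unit step size contracts the error by a factor $\gamma$. For every depth, width and choice of constant positive per-weight step sizes, almost no initialization of the network has a rate smaller than $\gamma$.*

Indeed, $H=I+\gamma S$ with $\langle E,SE\rangle=2(E_{11}E_{22}-E_{12}E_{21})$. The nonzero eigenvalues of $S$ are $1,1,-1,-1$. Theorem 3 gives $\kappa_\infty(H)=\kappa(H)=(1+\gamma)/(1-\gamma)$, and Theorem 2(a) applies with $\rho_\infty=\gamma$.

For this cost we also have a finite-time bound for the flow, with no exceptional set. Measure time by
$$\tau(t)=\int_0^t\lambda_{\max}\big(K(\theta(t'))H\big)\,dt'.$$
This clock counts steps whose length is the reciprocal of the largest eigenvalue of the Gauss–Newton matrix $J^\top HJ$.

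**Proposition 5.** *Let $f$ be given by (4), and let $\kappa=(1+\gamma)/(1-\gamma)$. Start the gradient flow of $g$ at any factorization, of any depth and width, of $W^*+\operatorname{diag}(1,-1,0,\dots,0)$. Then*
$$\sqrt{\frac{g(\theta(t))}{g(\theta(0))}}\ \ge\ \frac{\kappa-\tau(t)}{\kappa+\tau(t)}\qquad\text{for all }t\ge0 .$$

Dividing the cost by four thus requires $\tau\ge\kappa/3$, whatever the imbalance. The unfactored flow, for which $K=I$, needs $\tau=\kappa\ln2$. The proof uses the fact that every separable operator has the same trace on the stiff and the flat eigenspaces of $H$.

### 3.2 The role of depth

Other costs benefit greatly from depth. Hessians of the form $P\otimes Q$ occur in weighted least squares. They also occur at the optimum of the linear quadratic regulator, whose overparameterization was studied by de Oliveira, Siami and Sontag (2025).

**Proposition 6.** *If $P,Q\succ0$ have condition numbers $a,b$ and $H=P\otimes Q$, then*
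$$\kappa(H)=ab,\qquad \kappa_2(H)=\frac{1+ab}{a+b},\qquad\kappa_3(H)=1 .$$

The middle value comes from approximating a product of two variables by a sum on a rectangle. In this example three layers suffice. In general, the hierarchy continues to about $n^2$ layers.

**Theorem 7.** *(a) If $2\le N\le(n-1)^2+2$, there are $c>0$ and operators $H_\varepsilon\succ0$, $0<\varepsilon\le1$, such that $\kappa(H_\varepsilon)\to\infty$ as $\varepsilon\to0$ and*
$$\kappa_N(H_\varepsilon)\ge c\,\kappa(H_\varepsilon),\qquad\kappa_{N+1}(H_\varepsilon)=1 .$$

*(b) If $N\ge n^2+3$, then every $H\succ0$ satisfies*
$$\kappa_N(H)\le\left(\frac{\sqrt{N-2}+n}{\sqrt{N-2}-n}\right)^2\kappa_\infty(H).$$

Consequently, the least $N$ for which $\sup_H\kappa_N(H)/\kappa_\infty(H)$ is finite lies between $(n-1)^2+3$ and $n^2+3$.

For (a), we make the cost flat on a subspace that is spanned by rank-one matrices but contains only finitely many rank-one lines. Each interior layer can then amplify only one flat direction. The subspace adapts the completely entangled subspace of Parthasarathy (2004). Part (b) follows from the sparsification theorem of Batson et al. (2012).

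## 4. Extension to momentum and variable steps: typical costs

Cost (4) has a special algebraic form. We now show that a randomly oriented Hessian behaves similarly in high dimension, and that this persists for more general methods.

Consider the methods $\theta_{j+1}=\theta_j-\sum_{i\le j}D_{j,i}\nabla g(\theta_i)$, where each $D_{j,i}$ is diagonal with entries of one sign. They include step-size schedules, momentum and per-weight steps. Linearizing at a factorization of $W^*$ gives the error recursion
$$E_{j+1}=E_j-\sum_{i=0}^jK_{j,i}HE_i,\qquad K_{j,i}=JD_{j,i}J^\top\in\mathcal K_\infty\cup(-\mathcal K_\infty).\tag{5}$$
Write $E_t=\Phi E_0$ and $|\Phi|_2=(\operatorname{tr}(\Phi^\top\Phi)/d)^{1/2}$. This is the root-mean-square error after $t$ steps when $E_0$ is uniform on the unit sphere.

Methods with scalar coefficients on the unfactored problem give $\Phi=p(H)$ for a polynomial $p$. Their average-case optimum, studied by Pedregosa and Scieur (2020), is
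$$\beta_t(H)=\min\{|p(H)|_2\ :\ \deg p\le t,\ p(0)=1\}.$$

**Theorem 8.** *Let $H=U\Lambda U^\top$, where $U$ is Haar distributed on $O(d)$ and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d>0$.*

*(a) There is an absolute constant $C$ with the following property. If $m\le d/2$ and $\varepsilon:=C\sqrt{n/m}<1$, then with probability at least $1-e^{-n}$,*
$$\kappa_\infty(H)\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\lambda_m}{\lambda_{d+1-m}} .$$

*(b) Fix $t\ge1$ and $R,\varepsilon>0$. There are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $\lambda_1\le R$, the following holds with probability at least $1-e^{-cn^4}$. Simultaneously for all $K_{j,i}\in\mathcal K_\infty\cup(-\mathcal K_\infty)$ of operator norm at most $R$, recursion (5) satisfies*
$$|\Phi|_2\ge\beta_t(H)-\varepsilon .$$

Part (a) constructs a witness by a standard restricted-isometry argument. For (b), a symmetry argument handles preconditioners chosen independently of $H$. Maurey's sampling argument (Pisier, 1981) then shows that there are too few separable operators for knowledge of $H$ to help.

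As an application, consider the matrix sensing cost
$$f(W)=\frac1{2M}\sum_{j=1}^M\langle G_j,W-W^*\rangle^2,$$
where the $G_j$ are independent standard Gaussian matrices and $n^2/M\to\alpha\in(0,1)$. Conditionally on its eigenvalues, its Hessian has the law in Theorem 8. Take $m=\lfloor n^{3/2}\rfloor$. By the Marchenko–Pastur law and the convergence of the extreme eigenvalues (Bai and Silverstein, 2010), $\lambda_1$ and $\lambda_m$ tend in probability to $(1+\sqrt\alpha)^2$, while $\lambda_d$ and $\lambda_{d+1-m}$ tend to $(1-\sqrt\alpha)^2$. Hence
$$\kappa_\infty(H)/\kappa(H)\longrightarrow1\quad\text{in probability.}$$

## 5. Conclusion

The unlimited acceleration of scalar gradient flow does not carry over to the step count for matrix costs. The best rate is determined by how well the inverse Hessian can be approximated in $\mathcal K_N$. This approximation can improve drastically up to about $n^2$ layers. It gives no improvement for cost (4), and asymptotically none for Gaussian matrix sensing.

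Theorem 2 concerns asymptotic rates, and Theorem 8(b) concerns linearized dynamics with bounded preconditioners. Neither excludes transient gains from large nonlinear steps. The optimal rate for $n\le k<2n$ and the exact threshold in Theorem 7 remain open.

## Appendix A. Proofs

### A.1 Proof of Theorem 2(a)

Let $D$ be the positive diagonal matrix of step sizes, let $T(\theta)=\theta-D\nabla g(\theta)$, and put $K_D=JDJ^\top$. If $D=\eta I$, then $K_D\in\mathcal K_N$ by (2). In general $K_D\in\mathcal K_\infty$, because each column of $J$ is a column of some $A_i$ times a row of $B_i$. Let $\bar\rho$ denote $\rho_N$ or $\rho_\infty$ accordingly, and fix $0<\rho<\bar\rho$. Put $\mathcal F=\{\theta:\mathbf W(\theta)=W^*\}$.

**Lemma 9.** *Preimages of null sets under $T$ are null.*

*Proof.* Take $W_1=r\binom I0$, $W_N=r^{-1}(W^*\ \ 0)$, and all other layers equal to $I$. This point lies in $\mathcal F$, and the last term of (2) gives $K_D\succeq r^2\lambda_{\min}(D)I$. The Jacobian determinant of $T$ there is
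$$\det(I-DJ^\top HJ)=\det(I-H^{1/2}K_DH^{1/2}),$$
which is nonzero for large $r$. Since the Jacobian determinant is analytic, it vanishes only on a null set. Off this set, $T$ is a local diffeomorphism. ∎

Fix $\theta^*\in\mathcal F$. Since $W^*=A_1W_1$ is invertible, $A_1$ has rank $n$, and so $J$ is onto. We can therefore complete $e=H^{1/2}(\mathbf W-W^*)$ to smooth coordinates $(x,e)$ centered at $\theta^*$. The map $T$ fixes every point with $e=0$, so locally it has the form
$$x^+=x+F(x,e)e,\qquad e^+=L(x,e)e,\tag{6}$$
where $F$ and $L$ are smooth and matrix-valued. Differentiating at $\theta^*$ gives
$$L_0:=L(0,0)=I-H^{1/2}K_DH^{1/2}.$$

This symmetric operator has norm at least $\bar\rho$. Indeed, if $s=\|L_0\|<1$, then $(1-s)H^{-1}\preceq K_D\preceq(1+s)H^{-1}$, and Definition 1 gives $s\ge\bar\rho$. Thus the spectral projection $\Pi$ of $L_0$ for the eigenvalues of modulus greater than $\rho$ is nonzero. Let $a>\rho$ be the least such modulus.

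**Lemma 10.** *For small $\delta>0$, the set $\Sigma_\delta$ of points whose orbits stay in the chart and satisfy $\|x_t\|\le\delta$ and $\|e_t\|\le\delta^2\rho^t$ for all $t\ge0$ is null.*

*Proof.* Let $\Delta x_t,\Delta e_t$ be the differences between two such orbits. Below, $C$ denotes constants independent of $\delta$, $t$ and the orbits. By (6),
$$\|\Delta e_{t+1}-L_0\Delta e_t\|\le C\delta\|\Delta e_t\|+C\delta^2\rho^t\|\Delta x_t\|,$$
$$\|\Delta x_{t+1}-\Delta x_t\|\le C\|\Delta e_t\|+C\delta^2\rho^t\|\Delta x_t\|.$$
Set $p_t=\|\Pi\Delta e_t\|$ and $q_t=\|(I-\Pi)\Delta e_t\|+\delta\rho^t\|\Delta x_t\|$. Then
$$p_{t+1}\ge ap_t-C\delta(p_t+q_t),\qquad q_{t+1}\le\rho q_t+C\delta(p_t+q_t).$$
Choose $\delta$ with $4C\delta<a-\rho$. If $p_0>q_0$, induction gives $p_t>q_t$ and $p_t\ge(a-2C\delta)^tp_0$ for all $t$. This contradicts $p_t\le2\delta^2\rho^t$.

Hence $p_0\le q_0$ for every pair of points in $\Sigma_\delta$. On this set, $\Pi e$ is therefore a Lipschitz function of the remaining coordinates, so the set is null. ∎

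Each $\theta^*\in\mathcal F$ thus has a neighborhood $\{\|x\|<\delta,\ e=0\}$ in $\mathcal F$, with an associated null set $\Sigma_\delta$. Countably many of these neighborhoods cover $\mathcal F$. An orbit with rate $\rho$ converges to a point in one of them. For large $m$, it satisfies $\|x_{m+t}\|\le\delta$ and $\|e_{m+t}\|\le C\rho^{m+t}\le\delta^2\rho^t$ for all $t\ge0$. Its initial point therefore lies in $T^{-m}(\Sigma_\delta)$. There are countably many such sets, and each is null by Lemma 9. ∎

### A.2 Proof of Theorem 2(b)

Since $\rho>\rho_N$, rescaling a nearly optimal operator in Definition 1 gives $K\in\mathcal K_N$ with
$$\|I-H^{1/2}KH^{1/2}\|<\rho.\tag{7}$$
After a small perturbation, all its factors $P_i,Q_i$ are positive definite. Put $a_i=P_i^{1/2}$ and $b_i=Q_i^{1/2}$. Define $\bar\theta$ by
$$W_1=\begin{pmatrix}b_2\\0\end{pmatrix},\qquad W_i=\begin{pmatrix}b_{i+1}b_i^{-1}&0\\0&a_i^{-1}a_{i-1}\end{pmatrix}\quad(1<i<N),\qquad W_N=\begin{pmatrix}0&a_{N-1}\end{pmatrix},$$
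padded with zeros if $k>2n$. Then $B_i=\binom{b_i}0$ for $i\ge2$, and $A_i=(0\ \ a_i)$ for $i<N$. Hence $\mathbf W(\bar\theta)=0$, and $\bar J=J(\bar\theta)$ satisfies $\bar J\bar J^\top=K$. In particular, $\bar J$ is onto.

For large $r$, write $\theta=r\bar\theta+r^{1-N}v$ and take $\eta=r^{2-2N}$. Iteration (1) becomes
$$v^+=v-\nabla(f\circ\phi_r)(v),\qquad\phi_r(v)=r^N\mathbf W(\bar\theta+r^{-N}v).\tag{8}$$
The map $\phi_r(v)$ is polynomial in $(v,r^{-N})$ and equals $\bar Jv$ at $r=\infty$. In that limit, $X=\bar Jv$ obeys $X^+=X-K\nabla f(X)$.

Let $W_0$ be arbitrary if $f$ is quadratic, and let $W_0=W^*$ otherwise. Choose $v_0$ with $\bar Jv_0=W_0$. The limiting orbit from $v_0$ converges to some $v^*$ with $\bar Jv^*=W^*$. In the quadratic case this follows from (7), and in the other case the orbit is constant. By the implicit function theorem, there are points $v_0^r\to v_0$ with $\phi_r(v_0^r)=W_0$.

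Put $e=H^{1/2}(\phi_r(v)-W^*)$. A step of (8) gives
$$v^+-v=-\phi_r'(v)^\top\hat HH^{-1/2}e,\qquad e^+-e=H^{1/2}\hat J\,(v^+-v),$$
where $\hat H$ averages $\nabla^2f$ over the segment $[W^*,\phi_r(v)]$, and $\hat J$ averages $\phi_r'$ over $[v,v^+]$. As $\delta\to0$ and $r\to\infty$, we have $\hat H\to H$ and $\hat J,\phi_r'(v)\to\bar J$, uniformly on $\|v-v^*\|\le\delta$. By (7), there are thus $\delta,C>0$ such that, on this ball and for all large $r$,
$$\|e^+\|\le\rho\|e\|,\qquad\|v^+-v\|\le C\|e\|.$$

It follows that the open set
$$\Omega_r=\Big\{v:\ \|v-v^*\|+\frac{C\|e\|}{1-\rho}<\delta\Big\}$$
is forward invariant, and that all its points have rate $\rho$. The limiting orbit enters $\Omega_\infty$ at some finite time. By continuity, for a sufficiently large fixed $r$, the orbits from a neighborhood of $v_0^r$ lie in $\Omega_r$ at that time. ∎

### A.3 Proof of Theorem 3

Let $S$ be a witness and put $Y=H^{-1/2}SH^{-1/2}$. The matrix units have rank one, so $\operatorname{tr}S\ge0$. As $S\ne0$, it has a positive eigenvalue, and therefore so does $Y$. The ratio in (3) is thus well defined, and it attains its maximum on the compact set of unit witnesses.

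If $K\in\mathcal K_\infty$ and $H^{-1}\preceq K\preceq\kappa H^{-1}$, then
$$0\le\operatorname{tr}(SK)=\operatorname{tr}(YH^{1/2}KH^{1/2})\le\kappa\operatorname{tr}_+Y-\operatorname{tr}_-Y.\tag{9}$$
This proves "$\ge$" in (3).

Conversely, let $1\le\kappa<\kappa_\infty(H)$. The compact convex set $\{K:H^{-1}\preceq K\preceq\kappa H^{-1}\}$ is disjoint from the closed convex cone $\mathcal K_\infty$. Hence some functional $K\mapsto\operatorname{tr}(SK)$ is nonnegative on the cone and negative on this set. Then $S$ is a witness, and the maximum of the functional on the set is $\kappa\operatorname{tr}_+Y-\operatorname{tr}_-Y<0$. This proves (3).

Suppose now that $\kappa_\infty(H)=\kappa(H)>1$. Apply (9) to a maximizing witness, with $K=I/\lambda_{\min}(H)$ and $\kappa=\kappa(H)$. Its right side vanishes, so both inequalities are equalities.

Equality in the second inequality forces the positive and negative parts $Y_+,Y_-$ of $Y$ to have their ranges in the top and bottom eigenspaces of $H$. The same then holds for $S_\pm=H^{1/2}Y_\pm H^{1/2}$.

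Equality in the first gives $\operatorname{tr}S=0$. Every unit rank-one matrix belongs to an orthonormal basis of the form $\{x_iy_j^\top\}$, and the quadratic form of $S$ is nonnegative on this basis. The form therefore vanishes on all rank-one matrices. On substituting $X=xy^\top$, the monomial $x_ix_ky_jy_l$ arises only from $X_{ij}X_{kl}$ and $X_{il}X_{kj}$. Comparing coefficients shows that the form is a linear combination of $2\times2$ minors.

Finally, suppose that $S=S_+-S_-$ is as in the statement. It is a witness with trace zero, so $\operatorname{tr}S_+=\operatorname{tr}S_->0$. Since $Y=S_+/\lambda_{\max}(H)-S_-/\lambda_{\min}(H)$, its ratio in (3) is $\kappa(H)$. ∎

### A.4 Proof of Proposition 5

Let $\Pi_\pm$ be the rank-two projections onto the eigenspaces of $H$ for $1\pm\gamma$. The quadratic form of $\Pi_+-\Pi_-$ is twice a minor, so $\operatorname{tr}(K\Pi_-)=\operatorname{tr}(K\Pi_+)$ for every $K\in\mathcal K_\infty$.

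Let $E(t)=\mathbf W(\theta(t))-W^*$ and $u=E(0)/\|E(0)\|$. Then $u$ lies in the range of $\Pi_-$. Since $K\preceq\dot\tau H^{-1}$ along the flow,
$$\langle u,Ku\rangle\le\operatorname{tr}(K\Pi_-)=\operatorname{tr}(K\Pi_+)\le\frac{2\dot\tau}{1+\gamma}.$$
Put $y=\langle u,E\rangle$ and $g_t=g(\theta(t))$. By (2) and the Cauchy–Schwarz inequality,
$$\dot y^2\le\langle u,Ku\rangle\,\langle\nabla f,K\nabla f\rangle\le\frac{2\dot\tau}{1+\gamma}\,(-\dot g_t).$$
Taking square roots, integrating and applying Cauchy–Schwarz again gives
$$(y(0)-y(t))^2\le\frac{2\tau(t)}{1+\gamma}(g_0-g_t).$$

Let $z=\sqrt{g_t/g_0}\le1$. We have $g_t\ge\frac{1-\gamma}2y(t)^2$, with equality at $t=0$, so $|y(t)|\le z\,y(0)$. Hence $(1-z)^2\le(\tau/\kappa)(1-z^2)$. If $z<1$, dividing by $1-z$ gives the claim. If $z=1$, the claim is immediate. ∎

### A.5 Proof of Proposition 6

The eigenvalues of $H$ are products of those of $P$ and $Q$, and $H^{-1}=P^{-1}\otimes Q^{-1}\in\mathcal K_3$. This gives the first and third formulas.

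For the second, rescale so that the extreme eigenvalues of $P^{-1}$ are $1,a$ and those of $Q^{-1}$ are $1,b$. Let $x_\xi,y_\zeta$ be corresponding unit eigenvectors. For $K\in\mathcal K_2$, the numbers $k_{\xi\zeta}=\langle x_\xi y_\zeta^\top,K(x_\xi y_\zeta^\top)\rangle$ satisfy $k_{11}+k_{ab}=k_{a1}+k_{1b}$. Thus $H^{-1}\preceq K\preceq\kappa H^{-1}$ implies $1+ab\le\kappa(a+b)$.

Now let $\kappa=(1+ab)/(a+b)\ge1$. There is an affine function $p(\xi)+q(\zeta)$ taking the values $1,\kappa a,\kappa b,ab$ at $(1,1),(a,1),(1,b),(a,b)$. The inequalities
$$\xi\zeta\le p(\xi)+q(\zeta)\le\kappa\xi\zeta$$
hold at these corners and are affine in each variable, so they hold on $[1,a]\times[1,b]$. Move a constant between $p$ and $q$ so that $\min_{[1,a]}p=0$. Then $q>0$ on $[1,b]$, and $K=p(P^{-1})\otimes I+I\otimes q(Q^{-1})\in\mathcal K_2$ attains $\kappa$. ∎

### A.6 Proof of Theorem 7

**Lemma 11.** *There are $(n-1)^2+1$ linearly independent rank-one matrices whose span contains only finitely many rank-one lines.*

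*Proof.* Identify $X$ with the polynomial $X(\xi,\zeta)=\sum X_{ij}\xi^{i-1}\zeta^{j-1}$. Rank-one matrices are then the nonzero products $x(\xi)y(\zeta)$ with both degrees at most $n-1$. For $\mathcal I\subset\{1,\dots,2n-2\}$ of size $n-1$, put
$$Z_{\mathcal I}(\xi,\zeta)=\prod_{j\in\mathcal I}(\xi-j)\prod_{j\notin\mathcal I}(\zeta-j).$$
If $x(\xi)y(\zeta)\neq 0$ lies in the span of these matrices, then $x(\xi)y(\xi)$ is a nonzero multiple of $\prod_{j=1}^{2n-2}(\xi-j)$. Hence $x(\xi)y(\zeta)$ is a multiple of some $Z_{\mathcal I}$.

Let $\mathcal I_0=\{1,\dots,n-1\}$. For $a\in\mathcal I_0$ and $b\notin\mathcal I_0$, let $\mathcal I_{ab}$ be obtained by replacing $a$ with $b$. On the grid $\mathcal I_0\times\mathcal I_0^c$, the polynomial $Z_{\mathcal I_{ab}}$ is nonzero exactly at $(a,b)$, while the nonzero polynomial $Z_{\mathcal I_0}$ vanishes. These $(n-1)^2+1$ matrices are therefore independent. ∎

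*Part (a).* Take $m=N-1$ of these matrices, normalized to unit norm. Let $V$ be their span and $\Gamma$ the sum of their projections. Define
$$H_\varepsilon^{-1}=\Gamma+\varepsilon I.$$
This operator lies in $\mathcal K_{N+1}$, so $\kappa_{N+1}(H_\varepsilon)=1$. Since $m<d$, we have $\kappa(H_\varepsilon)=1+\|\Gamma\|/\varepsilon$.

Consider the two-dimensional subspaces of the form $\operatorname{span}(xy^\top,x'y^\top)$ or $\operatorname{span}(xy^\top,xy'^\top)$. They form a compact family, and by Lemma 11 none lies in $V$. Hence there is $\delta>0$ such that each contains a unit matrix at distance at least $\delta$ from $V$.

Suppose that $P,Q\succeq0$ and $P\otimes Q\preceq H_\varepsilon^{-1}$. Let $\lambda$ be the second largest eigenvalue of $P\otimes Q$, counted with multiplicity. The two leading eigenvectors can be chosen to span a subspace in the family above. Thus $\lambda\Pi_X\preceq\Gamma+\varepsilon I$ for some unit $X$ with $\operatorname{dist}(X,V)\ge\delta$. Testing this inequality on the normalized projection of $X$ onto $V^\perp$ gives
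$$\lambda\le\varepsilon/\delta^2 .$$

Now let $K\in\mathcal K_N$ satisfy $\kappa^{-1}H_\varepsilon^{-1}\preceq K\preceq H_\varepsilon^{-1}$. The last bound applies to each of its terms. Each of the $N-2$ interior terms is thus within $\varepsilon/\delta^2$ of an operator of rank at most one. The two end terms have a repeated top eigenvalue, so their norms are at most $\varepsilon/\delta^2$.

Consequently, $K$ is within $N\varepsilon/\delta^2$ of an operator of rank at most $m-1$. Comparing $m$-th largest eigenvalues gives
$$\lambda_m(\Gamma)/\kappa\le\lambda_m(K)\le N\varepsilon/\delta^2 .$$
Therefore $\kappa_N(H_\varepsilon)\ge\lambda_m(\Gamma)\delta^2/(N\varepsilon)$. Since $\lambda_m(\Gamma)>0$, this proves (a).

*Part (b).* Batson et al. (2012, Theorem 3.1) prove the following. If $\sum_jv_jv_j^\top=I$ is a finite sum in $\mathbb R^d$ and $m>d$ is an integer, then there are weights $s_j\ge0$, at most $m$ of them nonzero, with
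$$I\preceq\sum_js_jv_jv_j^\top\preceq\omega I,\qquad\omega=\Big(\frac{\sqrt m+\sqrt d}{\sqrt m-\sqrt d}\Big)^2 .$$

Let $K\in\mathcal K_\infty$ satisfy $H^{-1}\preceq K\preceq\kappa H^{-1}$, and write $K=\sum_jZ_j\langle Z_j,\cdot\rangle$ with $Z_j$ of rank one. Apply the cited result with $v_j=K^{-1/2}Z_j$ and $m=N-2$. The operator $K'=\sum_js_jZ_j\langle Z_j,\cdot\rangle$ lies in $\mathcal K_N$ and satisfies $K\preceq K'\preceq\omega K$. Thus $\kappa_N(H)\le\omega\kappa$, and taking the infimum over $\kappa$ proves (b). ∎

### A.7 Proof of Theorem 8

We use two standard concentration inequalities, in which $c>0$ is an absolute constant.

1. For a uniformly random rank-$m$ projection $\Pi$ on $\mathbb R^d$, a fixed unit vector $Z$ and $0<u<1$,
$$\mathbb P\big(|(d/m)\langle Z,\Pi Z\rangle-1|>u\big)\le2e^{-cmu^2}$$
(Vershynin, 2018, Lemma 5.3.2).

2. If $d\ge3$ and $F:SO(d)\to\mathbb R$ is $L$-Lipschitz in the Frobenius norm, then under Haar measure
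$$\mathbb P(F\le\mathbb EF-u)\le e^{-cdu^2/L^2}$$
(Meckes, 2019, Theorem 5.17).

We also use that the unit sphere of $\mathbb R^n$ has an $h$-net with at most $(1+2/h)^n$ points.

*Part (a).* Let $\Pi_+$ and $\Pi_-$ project onto the first and last $m$ columns of $U$. For unit $x,y$, put
$$q_\pm(x,y)=\big\langle xy^\top,\big((d/m)\Pi_\pm-I\big)(xy^\top)\big\rangle .$$
This is a quadratic form in each argument. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on a $1/4$-net. Applying this in both arguments and using the first inequality gives
$$\mathbb P\big(\max_\pm\sup_{x,y}|q_\pm|>\varepsilon\big)\le4\cdot81^ne^{-cm\varepsilon^2/16}\le e^{-n},$$
provided $C$ is large enough. Outside this event, $S=(1+\varepsilon)\Pi_+-(1-\varepsilon)\Pi_-$ is a witness. In (3), its numerator is at least $(1-\varepsilon)m/\lambda_{d+1-m}$, and its denominator is at most $(1+\varepsilon)m/\lambda_m$. This proves (a).

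*Part (b).* Let $\mathcal B=\{\pm K:K\in\mathcal K_\infty,\ \|K\|\le R\}$. Write $\mathbf K=(K_{j,i})_{0\le i\le j<t}$ and $\Phi=\Phi(\mathbf K,H)$. We need two lemmas.

**Lemma 12.** *For every deterministic tuple $\mathbf K$, we have $\mathbb E|\Phi(\mathbf K,H)|_2\ge\beta_t(\Lambda)$.*

*Proof.* By induction on (5), $\Phi(\mathbf K,H)=I+\Psi(\mathbf K,H)H$, where $\Psi$ is a noncommutative polynomial of degree at most $t-1$ in $H$. Put $\bar\Psi(X)=\mathbb E\,\Psi(U^\top\mathbf KU,X)$. Invariance of Haar measure gives $\bar\Psi(OXO^\top)=O\bar\Psi(X)O^\top$ for every orthogonal $O$.

Taking $O$ to be a diagonal sign matrix shows that $\bar\Psi(\Lambda)$ is diagonal. Taking $O$ to be a permutation shows that its $a$-th diagonal entry is $\psi(\lambda_a;(\lambda_b)_{b\ne a})$. Here $\psi$ is a single polynomial of total degree at most $t-1$, symmetric in its last $d-1$ arguments.

Express the dependence on those arguments through the power sums $\sum_{b\ne a}\lambda_b^l=\operatorname{tr}\Lambda^l-\lambda_a^l$. The entry becomes a polynomial in $\lambda_a$ of degree at most $t-1$, with coefficients independent of $a$. Hence
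$$\mathbb E[U^\top\Phi U]=I+\bar\Psi(\Lambda)\Lambda=p(\Lambda)$$
for some $p$ with $\deg p\le t$ and $p(0)=1$. Jensen's inequality completes the proof. ∎

**Lemma 13.** *For fixed $R,\delta>0$, the set $\mathcal B$ contains a $6\delta$-net for $|\cdot|_2$ of size $\exp(O(n^3\log n))$.*

*Proof.* It suffices to treat $K\in\mathcal B\cap\mathcal K_\infty$. Write $K=w\,\mathbb E\Pi_Z$, where $w=\operatorname{tr}K\le Rd$ and $Z=xy^\top$ is random with $\|x\|=\|y\|=1$. For $m=\lceil R^2d/\delta^2\rceil$ independent copies of $Z$,
$$\mathbb E\Big|K-\frac wm\sum_{l=1}^m\Pi_{Z_l}\Big|_2^2\le\frac{w^2}{md}\le\delta^2 .$$
Fix a sample with error at most $\delta$.

Round its $2m$ unit vectors to a $\delta/(4Rn)$-net of the sphere. The Frobenius norm of $\Pi_Z-\Pi_{Z'}$ is at most $2\|Z-Z'\|$, so this adds at most $\delta$ to the error. Rounding $w$ to a multiple of $\delta$ adds at most $\delta$ more.

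There are $\exp(O(mn\log n))=\exp(O(n^3\log n))$ possible rounded operators. With their negatives, they are the centers of balls of radius $3\delta$ covering $\mathcal B$. Choose one point of $\mathcal B$ from each ball that meets it. ∎

All factors in $\Phi$ have operator norm at most $R$. Replacing them one at a time gives
$$|\Phi(\mathbf K,H)-\Phi(\mathbf K',H')|_2\le C_{t,R}\Big(\max_{j,i}|K_{j,i}-K'_{j,i}|_2+|H-H'|_2\Big).\tag{10}$$
Thus $U\mapsto|\Phi(\mathbf K,U\Lambda U^\top)|_2$ is $2RC_{t,R}/\sqrt d$-Lipschitz. Changing the sign of a column of $U$ leaves $H$ unchanged, so $H$ has the same law when $U$ is Haar distributed on $SO(d)$. By Lemma 12 and the second concentration inequality, each fixed tuple from $\mathcal B$ satisfies
$$\mathbb P\big(|\Phi|_2<\beta_t(\Lambda)-\varepsilon/2\big)\le e^{-c'n^4},$$
where $c'>0$ depends only on $t,R,\varepsilon$.

Apply Lemma 13 with $6\delta C_{t,R}=\varepsilon/2$. As $t$ is fixed, there are $\exp(O(n^3\log n))$ tuples with entries in the net. For large $n$, a union bound shows that all of them satisfy $|\Phi|_2\ge\beta_t(\Lambda)-\varepsilon/2$ with probability at least $1-e^{-c'n^4/2}$. On this event, (10) gives $|\Phi|_2\ge\beta_t(\Lambda)-\varepsilon=\beta_t(H)-\varepsilon$ for every tuple from $\mathcal B$. ∎
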